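# Random subspace methods for the classical cost of interactive quantum communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Let a partial Boolean function have a two-party quantum protocol that exchanges $q$ qubits and has error at most $1/3$. With one message and no prior entanglement, the largest possible randomized classical cost is $2^{(1/2+o(1))q}$, attained by the vector-in-subspace problem. Still without prior entanglement, we prove that two quantum messages can require $\Omega(2^{8q/15})$ classical bits, and that $O(q^2 2^{4q/5})$ bits suffice for any number of quantum messages. With prior entanglement, one message can require $\Omega(4^q)$ bits, which matches the known upper bound. Classical protocols may use any number of rounds. The two-message bound rests on a uniform estimate for Gaussian shifts in a random subspace.

## 1 Introduction

A message of $q$ qubits is a vector with $2^q$ coordinates. Classical players who only have to decide a yes-or-no question need not transmit them all. For a single message, about $2^{q/2}$ bits are enough, and some problems need that many. We study whether this rate of exchange changes when the quantum players interact or share entanglement.

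**Definition 1.1 (Protocols and classical cost).** Let $F$ be a partial Boolean function on a product of two finite sets. Alice receives the first argument and Bob the second.

In a *$q$-qubit protocol*, they start without entanglement, apply arbitrary local operations, and exchange at most $q$ qubits in total on a fixed schedule. One player then outputs a bit, which equals $F$ with probability at least $2/3$ wherever $F$ is defined. An *entanglement-assisted* protocol may also start from any finite-dimensional state that does not depend on the inputs.

The *classical cost* $R(F)$ is the least worst-case number of bits exchanged by a public-coin protocol with the same success guarantee. Its number of rounds and its local computation are unrestricted.

Repeating a protocol multiplies $q$, so the error convention matters for the exponents below. Our quantum protocols have error at most $1/3$ in a single run.

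**Theorem 1.2 (Two messages exceed the square-root rate).** There is an absolute $c>0$ such that, for every sufficiently large $q$, some partial Boolean function $F$ has a $q$-qubit protocol with two messages and satisfies
$$R(F)\ge c\,2^{8q/15}.$$

**Theorem 1.3 (Simulation for any number of messages).** If $F$ has a $q$-qubit protocol with $q\ge1$, then, for an absolute constant $C$,
$$R(F)\le Cq^2\,2^{4q/5}.$$

**Theorem 1.4 (Prior entanglement).** There is an absolute $c>0$ such that, for every sufficiently large $q$, some partial Boolean function $F$ has an entanglement-assisted $q$-qubit protocol with one message and satisfies
$$R(F)\ge c\,4^q.$$

**Corollary 1.5 (The entanglement-assisted rate).** The largest classical cost of a function with an entanglement-assisted $q$-qubit protocol is $\Theta(4^q)$.

*Proof.* Linial and Shraibman [13] show that the acceptance probability of such a protocol is $O(2^q)$ times the inner product of two unit vectors, one known to each player. Signs of public random linear functionals estimate that inner product to accuracy $\epsilon$ with $O(\epsilon^{-2})$ bits; see [12]. Theorem 1.4 gives the lower bound. ∎

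Without entanglement we do not determine the optimal exponent. We place it between $8/15$ and $4/5$. The best earlier values known to us are $1/2$ and $2$.

### Context and ancestry

In the vector-in-subspace problem, one player holds a unit vector in $\mathbb R^n$ and the other holds a subspace of dimension $n/2$. They decide whether the vector lies in the subspace or in its orthogonal complement. Kremer [11] showed that its version with a gap is complete for one-message quantum protocols. Raz [17] gave a classical protocol with $O(\sqrt n)$ bits, and Gosset and Smolin [7] treat general observables at the same cost up to logarithms. Klartag and Regev [10] proved the interactive lower bound $\Omega(n^{1/3})$, and Wang [21] recently obtained the tight bound $\Omega(\sqrt n)$. Thus the exponent for one message is exactly $1/2$. Theorem 1.2 shows that this problem is no longer the hardest once a reply is allowed.

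For general protocols, the simulations derived from Kremer's expansion [11] and from factorization norms [13] cost on the order of $4^q$; see also Shi and Zhu [19]. For search problems, Anselm, Ding, Gilboa, and Grewal [1] obtain a $q$ versus $2^q$ separation with one message. Theorem 1.3 rules this out for Boolean functions, however many messages are used.

The separations of Bansal and Sinha [2] and of Sherstov, Storozhenko, and Wu [18] optimize a different quantity, the classical cost in terms of input length. We make no claim in terms of input length, or about total functions.

Our starting point is the subsphere method of [15]. That paper bounds what a finite state can retain from exact Gaussian equations. It uses beta laws for random projections, and it takes an $h$-th moment so that a choice among $W$ states costs only $W^{1/h}$. Lemmas 4.1 and 4.2 adapt these two devices to a communication transcript. A communication bound also needs lower estimates for probabilities, and Lemma 4.3 supplies them.

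Several further ideas are borrowed. Chakrabarti and Regev [4] pair opposite correlations to cancel a first-order error. Klartag and Regev [10] proposed this for subspaces, and Grupel [8] formulated it with the geometric mean that we use. The exponential tilt in Lemma 4.3 is of the kind used in mean-field approximation [6], and lower tails of convex Gaussian functions are studied by Paouris and Valettas [16]. Our simulation uses independent estimates of the two vectors in a quadratic form, as in [7], and the randomized range finder of [9].

### A matrix on a hidden subspace

In our two-message problem, Alice holds an $m$-dimensional subspace of $\mathbb R^d$ and a reflection. Bob holds a matrix with $d$ columns. The answer is the sign of a quadratic form, given by the reflection, in the restriction of his matrix to her subspace.

Alice can send half of an entangled state supported on her subspace. Bob then applies his matrix to the relevant directions without learning them. A classical message of fewer than $m$ bits cannot direct him to that subspace. As a result, only an $m/d$ fraction of what he says about his matrix is relevant.

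### Proof of the lower bounds

We give Bob one of two random matrices, with opposite covariance perturbations. It suffices to show that, on every rectangle that is not too small, the geometric mean of the two probabilities dominates a fixed reference measure.

For a typical reflection this follows from concentration. The reflections in a rectangle need not be typical, but almost all of them lie close to typical ones. Their difference $\Delta$ can be moved into the covariance of an independent Gaussian summand $z$. The first-order effects for the two signs cancel, and a factor $\exp(-O(|\Delta z|^2))$ remains. Section 2 proves these facts, and Section 3 deduces Theorem 1.4.

For two messages, that factor is no longer bounded below once the classical protocol exceeds $2^{q/2}$ bits, because the rectangle can give $z$ a large mean. We therefore trade the large part of $\Delta z$ for a translation of another Gaussian summand. This translation lies in Alice's random subspace. Section 4 shows that, for most subspaces, every such pair of opposite translations loses only a constant factor. Section 5 constructs the inputs, and Section 6 proves Theorem 1.2.

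Section 7 proves Theorem 1.3 and is independent of the lower bounds.

## 2 Rectangles and opposite covariances

We first reduce a communication bound to an inequality for a single test function. We then record two estimates used in both lower bounds.

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\mu(f)=\int f\,d\mu$. The letters $c,C$ denote positive absolute constants. For a fixed number $s$ of columns, $\gamma_\Sigma$ is the law of a matrix with independent $N(0,\Sigma)$ columns, and $p_\Sigma$ is its density. We abbreviate $\gamma_{aI}$ to $\gamma_a$.

We use the entropy inequality
$$\pi(\varphi)\le \mathrm{KL}(\pi\|\mu)+\log\mu(e^\varphi).\tag{1}$$
Under $\gamma_1$, the ratio $|\Delta z|^2/|\Delta|^2$ is a convex combination of $\chi_s^2$ variables, and $\mathbb E e^{\chi_s^2/4}=2^{s/2}$. Hence
$$\int|\Delta z|^2\,d\pi(z)\le4|\Delta|^2\bigl(\mathrm{KL}(\pi\|\gamma_1)+s\bigr).\tag{2}$$
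We also use the standard singular value bound: for $k\le n$, all singular values of a standard Gaussian $n\times k$ matrix lie within $\sqrt k+t$ of $\sqrt n$, except with probability $2e^{-t^2/2}$.

### 2.1 From test functions to protocols

**Lemma 2.1 (Rectangle reduction).** Fix $0<c_0\le1$ and let $K$ be sufficiently large. Alice receives a random input $a$. Bob receives an input with law $P_a^+$ or $P_a^-$. Let $\omega_a$ be a measurable family of signed measures with total variation norm at most $2$ and total mass at least $1/4$. Suppose that every Borel $f$ with values in $[e^{-K},1]$ satisfies
$$\mathbb P_a\Bigl\{\sqrt{P_a^+(f)P_a^-(f)}<c_0\,\omega_a(f)\Bigr\}\le e^{-K}.\tag{3}$$
Then every measurable public-coin protocol that finds the sign with error at most $(c_0/32)^2$ under each sign uses at least $K/4$ bits.

*Proof.* Suppose a protocol uses fewer bits. Fix its coins so that its two errors sum to at most $2(c_0/32)^2$. Its transcript and output partition the inputs into at most $2^{K/4+1}$ rectangles $B\times A$. Write $P^\pm$ for the two joint laws. Group the rectangles by output and apply Cauchy–Schwarz to obtain
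$$\sum\sqrt{P^+(B\times A)P^-(B\times A)}\le c_0/16.$$

For one rectangle, apply (3) to $f=\max\{\mathbf 1_A,e^{-K}\}$. Replacing $f$ by $\mathbf 1_A$ changes the square root in (3) by at most $2e^{-K/2}$, and changes $\omega_a(f)$ by at most $2e^{-K}$. Cauchy–Schwarz in $a$ now gives
$$\sqrt{P^+(B\times A)P^-(B\times A)}\ge c_0\,\mathbb E_a[\mathbf 1_B(a)\,\omega_a(A)]-6e^{-K/2}.$$
These right sides sum to at least $c_0/4-o(1)$, a contradiction. ∎

Both problems below ask for the sign of a continuous function on a product of compact sets, under a promise on its absolute value. We restrict each problem to finite nets so fine that rounding changes the value by less than $1/100$. Our distributions satisfy the promise with a larger margin, with probability $1-o(1)$. Thus rounding and a constant number of repetitions turn any protocol for the finite problem into a measurable protocol as in Lemma 2.1. Inequality (3) therefore gives $R(F)=\Omega(K)$.

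### 2.2 Random reflections

A *balanced reflection* of $\mathbb R^D$ is a symmetric orthogonal matrix of trace zero. Let $M$ be uniform among these, with $D\ge4$ even. Then $-M$ is also uniform. Concentration on $SO(D)$ [14, Chapter 5] gives
$$\mathbb E e^{t(\varphi(M)-\mathbb E\varphi(M))}\le e^{Ct^2/D}\tag{4}$$
for every function $\varphi$ that is $1$-Lipschitz in the Frobenius norm. Apply this to the distance from a set $\mathcal G$ of probability at least $1/2$. For an absolute $C_1$ and every $T\ge1$,
$$\mathbb P\{\operatorname{dist}(M,\mathcal G)\ge C_1\sqrt{T/D}\}\le e^{-T}.\tag{5}$$

**Lemma 2.2 (Typical reflections).** Let $g>0$ be Borel on $\mathbb R^{D\times s}$, with $\sup g\le e^L\inf g$ and $L\ge s$. With probability at least $1-e^{-T}$,
$$\log\gamma_{13I+12M}(g)\ge\log\mathbb E_M\gamma_{13I+12M}(g)-C\bigl(L^2/D+L\sqrt{T/D}\bigr).$$

*Proof.* Define $\varphi(M)=\log\gamma_\Sigma(g)$, with $\Sigma=13I+12M\succeq I$, on all symmetric contractions $M$. Its derivative in a symmetric direction $E$ with $|E|=1$ is $\pi(S)$, where
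$$\pi=\frac{g\gamma_\Sigma}{\gamma_\Sigma(g)},\qquad S=6\sum_{e=1}^s(y_e^{\mathsf T}Ay_e-\operatorname{tr}A),\qquad A=\Sigma^{-1/2}E\Sigma^{-1/2}.$$
Here $y_e$ is $\Sigma^{-1/2}$ times the $e$-th column. Since $|A|\le1$, we have $\log\gamma_\Sigma(e^{\pm S/24})\le s/8$. Also $\mathrm{KL}(\pi\|\gamma_\Sigma)\le L$. Inequality (1) gives $|\pi(S)|\le27L$, so $\varphi$ is $27L$-Lipschitz.

By (4), $\log\mathbb Ee^\varphi\le\mathbb E\varphi+CL^2/D$. Again by (4), $\varphi\ge\mathbb E\varphi-CL\sqrt{T/D}$ except with probability $e^{-T}$. ∎

**Lemma 2.3 (Opposite perturbations).** Let $\Delta$ be symmetric with $\|\Delta\|\le1/2$, and set
$$\ell^\pm(z_0,z_1)=\frac{p_{I\pm\Delta}(z_1\pm\Delta z_0)}{p_I(z_1)}.$$
Then $\ell^+\ell^-\ge\exp(-2|\Delta(z_1-z_0)|^2)$.

*Proof.* Put $w=z_1-z_0$, so that $z_1\pm\Delta z_0=w+(I\pm\Delta)z_0$. Expanding the Gaussian exponents gives
$$2\log\ell^\pm=\langle w,(I-(I\pm\Delta)^{-1})w\rangle\mp\langle z_0,\Delta z_0\rangle-s\log\det(I\pm\Delta).$$
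Consequently
$$\log(\ell^+\ell^-)=-\langle w,\Delta^2(I-\Delta^2)^{-1}w\rangle-\tfrac s2\log\det(I-\Delta^2)\ge-\tfrac43|\Delta w|^2.\qquad∎$$

## 3 The bound with prior entanglement

The preceding lemmas already prove Theorem 1.4. The proof is also a simpler version of the argument in Section 6.

*Proof of Theorem 1.4.* Put $s=4^j$ and $D=s^2$. Alice holds a balanced reflection $M$ of $\mathbb R^D$. Bob holds a $D\times s$ matrix $W$ with $\|W\|\le1$. They must find the sign of
$$v=s^{-1}\operatorname{tr}(W^{\mathsf T}MW),$$
given that $|v|\ge2/5$. The promise implies $2s/5\le|W|^2\le s$.

*The quantum protocol.* We use remote state preparation [3]. The players share $6s$ maximally entangled states of local dimension $D$. Bob measures each of his halves with $\{WW^{\mathsf T},I-WW^{\mathsf T}\}$. The first outcome has probability $|W|^2/D\ge2/(5s)$, so it occurs somewhere with probability at least $9/10$.

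He sends its first position, or a failure symbol. With superdense coding this takes $j+2$ qubits. Alice's half at that position is in the state $WW^{\mathsf T}/|W|^2$. She measures $M$, or tosses a coin after a failure. The mean of her $\pm1$ output has the sign of $v$ and absolute value at least $9/25>1/3$.

*The input distribution.* Let $M$ be uniform. Draw $W$ from $P_M^\pm=\gamma_{14I\pm12M}$ and give Bob $W/\sqrt{27D}$. The covariance is at most $26I$, so this is a contraction with probability $1-o(1)$. By Chebyshev's inequality, $v\to\pm4/9$ in probability.

*The test inequality.* We verify (3) with $K=s$ and $\omega=\mathbb E_MP_M^+$. For $f$ with values in $[e^{-s},1]$, put
$$F_M(z)=\gamma_{13I+12M}(f(z+\cdot)),\qquad \bar F=\mathbb E_MF_M,\qquad \mathbb Q=\frac{\bar F\gamma_1}{\omega(f)}.$$
Call $z$ *regular for $M$* if both $F_M(z)$ and $F_{-M}(z)$ are at least $c\bar F(z)$. Lemma 2.2, with $L=s$ and $T=4$, provides $c$ such that each $z$ is regular with probability at least $7/8$. Hence at least half of all $M$ satisfy $\mathbb Q(\text{regular})\ge3/4$.

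By (5), all but an $e^{-s}$ fraction of reflections $M'$ have such an $M$ for which $\Delta=12(M'-M)$ satisfies $|\Delta|^2\le C/s$. Since $\mathrm{KL}(\mathbb Q\|\gamma_1)\le s$, inequality (2) gives a set of $\mathbb Q$-measure at least $1/2$ on which $z$ is regular and $|\Delta z|^2\le C$.

Covariances add under convolution, so $P_{M'}^\pm(f)=\gamma_{I\pm\Delta}(F_{\pm M})$. Cauchy–Schwarz and Lemma 2.3 with $z_0=0$ give
$$\sqrt{P_{M'}^+(f)P_{M'}^-(f)}\ge\int\sqrt{F_MF_{-M}}\;e^{-|\Delta z|^2}d\gamma_1\ge c\,\omega(f).$$
Lemma 2.1 yields $R(F)=\Omega(s)=\Omega(4^q)$, with $q=j+2$. ∎

## 4 Marginals and shifts in a random subspace

Throughout this section $\gamma$ is standard Gaussian measure on $\mathbb R^{p\times d}$, with $p$ arbitrary. Let $J$ be a uniform $d\times m$ matrix with orthonormal columns, where $m<d$, and put
$$H_J=\{YJ^{\mathsf T}:Y\in\mathbb R^{p\times m}\}.$$
We compare a fixed measure of density at most $e^m$ with $\gamma$ along $H_J$. The failure probability has to be exponentially small, because a rectangle may restrict $J$.

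### 4.1 Marginals

**Lemma 4.1 (One projection).** For every $a\in\mathbb R^{p\times d}$ with $|a|=1$,
$$\mathbb E\exp(d|aJ|^2/4)\le2^{m/2}.$$

*Proof.* The singular value decomposition of $a$ makes $|aJ|^2$ a convex combination of variables $\beta=|J^{\mathsf T}u|^2$ with $|u|=1$. Each has law $\mathrm{Beta}(m/2,(d-m)/2)$; see [15, Lemma 2.2]. Its product with an independent $\chi_d^2$ variable is $\chi_m^2$. Jensen's inequality gives $\mathbb Ee^{d\beta/4}\le\mathbb Ee^{\chi_m^2/4}=2^{m/2}$, and convexity finishes the proof. ∎

**Lemma 4.2 (Random marginals).** Suppose $d\ge10^4m$, and let $\varphi:\mathbb R^{p\times d}\to[e^{-m},1]$ be Borel. Put $\varphi_J(Y)=\mathbb E_\gamma[\varphi(W)\mid WJ=Y]$. With probability at least $1-e^{-m}$,
$$\|\varphi_J\|_{L^2}\le\exp(C_2m^2/d)\,\gamma(\varphi),\qquad C_2=4\cdot10^4.$$
The norm is taken in standard Gaussian measure.

*Proof.* Put $h=\lfloor d/(10^4m)\rfloor$. Generate independent copies $J_1,\dots,J_h$ by orthonormalizing the blocks of a Gaussian $d\times hm$ matrix $G$. The singular value bound with $t=\sqrt d/20$ gives
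$$\Bigl\|\sum_iJ_iJ_i^{\mathsf T}\Bigr\|\le\frac{\sigma_{\max}(G)^2}{\sigma_{\min}(G)^2}\le2\tag{6}$$
except with probability $2e^{-d/800}$.

Under (6), the standard Gaussian matrices $WJ_i$ have joint covariance at most $2I$. For jointly Gaussian standard vectors with this covariance bound, the Gaussian Hölder inequality [5, Theorem 1] states that
$$\mathbb E\prod_iu_i(WJ_i)\le\prod_i\|u_i\|_{L^2}\qquad(u_i\ge0).\tag{7}$$

Suppose the event $\mathcal B=\{\|\varphi_J\|_{L^2}>T\gamma(\varphi)\}$ has probability greater than $e^{-m}$. Set
$$u_J=\frac{\varphi_J}{\|\varphi_J\|_{L^2}}\le e^m,\qquad U(W)=\mathbb E[u_J(WJ)\mid J\in\mathcal B].$$
Then $\gamma(\varphi U)\ge T\gamma(\varphi)$. Expand $U^h$ using $h$ independent frames from $\mathcal B$. This conditioning multiplies the failure probability of (6) by at most $e^{hm}$. Jensen's inequality and (7) give
$$T^h\le\frac{\gamma(\varphi U^h)}{\gamma(\varphi)}\le e^m\gamma(U^h)\le e^m\bigl(1+2e^{2hm-d/800}\bigr)\le2e^m.$$
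Thus $T<e^{2m/h}\le\exp(C_2m^2/d)$. ∎

### 4.2 Opposite shifts

For a probability measure $\mu$, a shift $\delta$, and a discarded Borel set $E$, write
$$h_\pm(\delta,E)=\int_{E^c}e^{\pm\langle\delta,y\rangle-|\delta|^2/2}\,d\mu(y).$$
Cauchy–Schwarz gives $h_+h_-\ge\mu(E^c)^2e^{-|\delta|^2}$. The exponential loss is real when $\mu$ lies in a thin slab perpendicular to $\delta$. The next lemma shows that a random subspace misses all such directions at once.

**Lemma 4.3 (Uniform shift estimate).** For every $A\ge1$ there is $c_A>0$ such that the following holds for all sufficiently large $m$. Suppose
$$\Lambda\ge\log m,\qquad\Lambda^2m\le Ad,$$
and let $\mu\le e^m\gamma$ be a probability measure. With probability at least $1-e^{-m}$ over $J$,
$$h_+(\delta,E)\,h_-(\delta,E)\ge c_A\tag{8}$$
for every $\delta\in H_J$ with $|\delta|^2\le\Lambda$ and every Borel $E$ with $\mu(E)\le e^{-8\Lambda}$.

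*Proof.* In this proof $c,C$ may depend on $A$, but not on $c_A$, which is chosen last. Suppose that the set $\mathcal B$ of frames violating (8) has probability greater than $e^{-m}$.

For fixed $Y$ and $E$, the condition $h_+(YJ^{\mathsf T},E)h_-(YJ^{\mathsf T},E)<c_A$ is open in $J$. Countably many such open sets cover $\mathcal B$. We can therefore choose violating pairs $(\delta_J,E_J)$ measurably.

Both $h_\pm$ are at most $e^m$. The number $\tilde h=\max\{h_+,c_Ae^{-m}\}$ satisfies $\tilde hh_-\le c_A$, and its logarithm ranges over an interval of length at most $3m$. Divide that interval into unit pieces. We obtain $\kappa>0$ and a set $\mathcal B_1\subseteq\mathcal B$ of probability at least $e^{-2m}$ on which
$$h_+\le e\kappa,\qquad h_-\le c_A/\kappa.\tag{9}$$

*A subgaussian law on the bad shifts.* Put
$$\lambda=4\Lambda/d,\qquad\psi(v)=\log\mathbb E\bigl[\mathbf 1_{\mathcal B_1}e^{\langle v,\delta_J\rangle}\bigr].$$
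For $v\ne0$,
$$\langle v,\delta_J\rangle\le\sqrt\Lambda\,|vJ|\le\frac{\Lambda|v|^2}{d}+\frac{d|vJ|^2}{4|v|^2}.$$
Lemma 4.1 gives $\psi(v)\le\lambda|v|^2/4+m$. Hence $\psi(v)-\lambda|v|^2/2$ attains its maximum at some $v_0$. Comparison with $\psi(0)\ge-2m$ shows that $\lambda|v_0|^2\le12m$.

Let $\pi$ be the law of $J$ with density proportional to $\mathbf 1_{\mathcal B_1}e^{\langle v_0,\delta_J\rangle}$. The mean of $\delta_J$ under $\pi$ is $\bar\delta=\nabla\psi(v_0)=\lambda v_0$. Put $\xi=\delta_J-\bar\delta$. Maximality of $v_0$ says precisely that
$$\mathbb E_\pi e^{\langle v,\xi\rangle}\le e^{\lambda|v|^2/2}\quad\text{for all }v.\tag{10}$$
Moreover $|\xi|^2\le4\Lambda$ and $|\bar\delta|^2\le48\Lambda m/d$. Therefore
$$|\delta_J|^2\le|\xi|^2+2|\delta_J|\,|\bar\delta|\le|\xi|^2+2\sqrt{48A}.\tag{11}$$

*The mixture at typical points.* Set
$$L_J(y)=e^{\langle\xi,y\rangle-|\xi|^2/2},\qquad G(y)=\mathbb E_\pi L_J(y).$$
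Let $X=\langle\xi,\xi'\rangle$ for two independent copies. By (10),
$$\mathbb Ee^{tX}\le e^{2\lambda\Lambda t^2}\le e^{8At^2/m}.$$
Gaussian integration gives $\gamma(G)=1$ and
$$\operatorname{Var}_\gamma G=\mathbb Ee^X-1\le C/m,\qquad\gamma(|\nabla G|^2)=\mathbb EXe^X\le\mathbb Ee^{2X}-\mathbb Ee^X\le C/m.$$
The last step uses $\mathbb Ee^X\ge1$. Also $\gamma(\mathbb E_\pi L_J^2)\le e^{4\Lambda}$. Thus there is a set $\mathcal G$ with $\gamma(\mathcal G)\ge1/2$ on which
$$G\ge1/2,\qquad|\nabla G|\le C/\sqrt m,\qquad\mathbb E_\pi L_J^2\le10e^{4\Lambda}.\tag{12}$$

*Extension by convexity.* Let $\mathcal Y$ consist of the points $y$ such that both $y$ and $-y$ are within distance $2\sqrt m$ of $\mathcal G$, and $\pi\{J:y\in E_J\}\le4e^{-8\Lambda}$. Gaussian concentration and Markov's inequality give
$$\mu(\mathcal Y)\ge1-2e^me^{-2m}-1/4\ge1/2.$$

Fix $y\in\mathcal Y$ and define $G_y(x)=\mathbb E_\pi[\mathbf 1_{\{y\notin E_J\}}L_J(x)]$. On $\mathcal G$, Cauchy–Schwarz and (12) give
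$$|G_y-G|\le\sqrt{40}\,e^{-2\Lambda},\qquad|\nabla G_y-\nabla G|\le2\sqrt{40\Lambda}\,e^{-2\Lambda}.$$
Since $\Lambda\ge\log m$, it follows that $G_y\ge1/4$ and $|\nabla\log G_y|\le C/\sqrt m$ on $\mathcal G$. The function $\log G_y$ is convex. Its tangent planes at points of $\mathcal G$ near $\pm y$ show that $G_y(\pm y)\ge c$.

By (11),
$$\mathbb E_\pi h_\pm\ge c\int_{\mathcal Y}e^{\pm\langle\bar\delta,y\rangle}G_y(\pm y)\,d\mu(y)\ge c\int_{\mathcal Y}e^{\pm\langle\bar\delta,y\rangle}\,d\mu(y).$$
Cauchy–Schwarz gives $\mathbb E_\pi h_+\cdot\mathbb E_\pi h_-\ge c$. By (9), this product is at most $ec_A$. A sufficiently small $c_A$ gives a contradiction. ∎

## 5 The two-message problem

Let $n=2^j$ be large, and set
$$d=n^{10},\quad m=n^8,\quad b=n^5,\quad s=2^{10}n^5,\quad N=bd=n^{15},\quad D=bm=n^{13}.\tag{13}$$
Identify $\mathbb R^N$ and $\mathbb R^D$ with the spaces of $b\times d$ and $b\times m$ matrices.

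Alice holds a $d\times m$ matrix $J$ with orthonormal columns, and a balanced reflection $M$ of $\mathbb R^D$. Bob holds $W_1,\dots,W_s\in\mathbb R^{b\times d}$ with $\sum_eW_e^{\mathsf T}W_e\preceq I$. They must find the sign of
$$v=\frac1m\sum_{e=1}^s\langle W_eJ,\,M(W_eJ)\rangle,\qquad\text{given that }|v|\ge1/3.\tag{14}$$

**Lemma 5.1 (Quantum protocol).** Problem (14) has a two-message protocol with $15j+1$ qubits and no prior entanglement.

*Proof.* Alice prepares $m^{-1/2}\sum_{i=1}^mJe_i\otimes e_i$ and sends the first register, using $10j$ qubits. Bob applies the operation with Kraus operators $W_e$, completed by a failure outcome. He returns its output and a failure flag, using $5j+1$ qubits.

Alice measures $M$ on the returned register together with the one she kept. After a failure she tosses a coin. The unnormalized state in branch $e$ is $W_eJ/\sqrt m$, so her $\pm1$ output has mean $v$. It is correct with probability $(1+|v|)/2\ge2/3$. ∎

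### 5.1 The input distribution

Write $\mathbf J:\mathbb R^D\to\mathbb R^N$ for the isometry $Y\mapsto YJ^{\mathsf T}$. We view Bob's input as an $N\times s$ matrix with columns $W_e$. Stacking the $W_e$ also makes it an $sb\times d$ matrix. In that form, the matrices $\mathbf JY$ with $Y\in\mathbb R^{D\times s}$ make up the space $H_J$ of Section 4.

Let $Q$ be a uniform $D\times s$ matrix with orthonormal columns. Let $\nu_M$ be the law of the independent sum
$$Y=X+\sqrt{12D}\,Q,\qquad X\sim\gamma_{13I+12M},$$
and put $\nu=\mathbb E_M\nu_M$. Define $P_{J,M}$ as the law of the independent sum
$$W=z+\mathbf JY+x_\perp,\qquad z\sim\gamma_3,\quad Y\sim\nu_M,\quad x_\perp\sim\gamma_{25(I-\mathbf J\mathbf J^{\mathsf T})}.\tag{15}$$
Alice receives independent uniform $J$ and $M$. Bob receives $W/\sqrt{32sb}$, where $W\sim P_{J,\pm M}$.

The summand $Q$ has a specific purpose. Even after $M$ is averaged out, the columns of $X$ have inner products that are more variable than those of isotropic Gaussian columns. The columns of $Q$ are exactly orthogonal. With the chosen coefficient, these two effects cancel.

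**Lemma 5.2 (The averaged law).** $\mathrm{KL}(\nu\|\gamma_{25})\le Cs$.

*Proof.* Remove an independent $\gamma_1$ summand from each law. This leaves
$$Y'=X'+\sqrt{12D}\,Q,\quad X'\sim\gamma_{12I+12M},\qquad\text{and}\qquad Y_0\sim\gamma_{24}.$$
By convexity of relative entropy, it suffices to couple these with $\mathbb E|Y'-Y_0|^2\le Cs$.

Both laws are invariant under left orthogonal multiplication. Each matrix is therefore distributed as a uniform frame times the square root of its Gram matrix, the two factors being independent. We use the same frame for both. Their Gram matrices $\Gamma,\Gamma_0$ satisfy
$$\Gamma-\Gamma_0=\Gamma^{1/2}Z+Z\Gamma_0^{1/2},\qquad Z=\Gamma^{1/2}-\Gamma_0^{1/2}.$$
It follows that $|Z|^2\le|\Gamma-\Gamma_0|^2/\lambda_{\min}(\Gamma_0)$. The event $\lambda_{\min}(\Gamma_0)<D$ has probability at most $e^{-cD}$, and by Cauchy–Schwarz it contributes $o(1)$ to $\mathbb E|Z|^2$. It remains to couple $\Gamma$ and $\Gamma_0$ with mean squared distance $O(Ds)$. We write $\approx$ for an error of this order, noting that $s^2\le D$.

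Let $S$ denote a symmetric $s\times s$ matrix with zero diagonal and independent standard Gaussian entries above it. Let $G$ be a standard Gaussian $D'\times s$ matrix, with $D'\in\{D/2,D\}$. Gram–Schmidt gives
$$G^{\mathsf T}G=(\sqrt{D'}I+U)^{\mathsf T}(\sqrt{D'}I+U).$$
Here $U$ is upper triangular with independent entries. Those above the diagonal are standard Gaussian, and $U_{ii}=\chi_{D'-i+1}-\sqrt{D'}$ has bounded fourth moment. Since $\mathbb E|U^{\mathsf T}U|^2\le Cs^3$,
$$G^{\mathsf T}G\approx D'I+\sqrt{D'}\,S.$$
In particular, with $S_1$ a copy of $S$ determined by $X'$,
$$\Gamma_0\approx24DI+\sqrt{576D}\,S,\qquad X'^{\mathsf T}X'\approx12DI+\sqrt{288D}\,S_1.\tag{16}$$

For the cross term, realize $Q$ as the polar factor of a standard Gaussian $D\times s$ matrix $G$ independent of $X'$. Then $Q$ is independent of $B=(G^{\mathsf T}G)^{1/2}-\sqrt DI$, and $\mathbb E|B|^2\le\mathbb E|G^{\mathsf T}G-DI|^2/D\le Cs^2$. Hence
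$$\mathbb E|X'^{\mathsf T}G-\sqrt D\,X'^{\mathsf T}Q|^2=\mathbb E|X'|^2\,\mathbb E|B|^2/D\le Cs^3.$$
Also $X'^{\mathsf T}G=(X'^{\mathsf T}X')^{1/2}G'$, where $G'$ is a standard Gaussian $s\times s$ matrix independent of $X'$. The same square-root estimate bounds its mean squared distance from $\sqrt{12D}\,G'$ by $Cs^3$. Therefore
$$\sqrt{12D}\,(X'^{\mathsf T}Q+Q^{\mathsf T}X')\approx12\sqrt D\,(G'+G'^{\mathsf T})\approx\sqrt{288D}\,S_2,$$
with $S_2$ a copy of $S$ independent of $S_1$. Adding the terms gives $\Gamma\approx24DI+\sqrt{288D}(S_1+S_2)$. This has the same law as the approximation to $\Gamma_0$ in (16). ∎

**Lemma 5.3 (The promise).** With probability $1-o(1)$, Bob's input satisfies its norm constraint and $v=\pm3/8+o(1)$.

*Proof.* Under $\gamma_{28}$, the stacked matrix satisfies
$$\|W\|^2\le28(\sqrt{sb}+2\sqrt d)^2<32sb$$
except with probability $2e^{-d/2}$. Given $J$, the law of our $W$ has relative entropy at most $Cs$ from $\gamma_{28}$, by Lemma 5.2. Apply (1) to $d/2$ times the indicator of failure. The failure probability is $O(s/d)=o(1)$.

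Before normalization, each $\langle W_eJ,M(W_eJ)\rangle$ has mean $\pm12D$ and variance $O(D)$. Their sum is thus $\pm12sD+O(s\sqrt D)$ in $L^2$. Divide by $32sbm=32sD$. ∎

## 6 The test inequality and the exponent 8/15

We now verify (3) for the laws $P_{J,\pm M}$. Set
$$K=m/8,\qquad L=C_2m^2/d,\qquad r=12C_1\sq{}{}\sqrt{m/D},\qquad\Lambda=240Lr^2.$$
Then $L=\Theta(n^6)$, $r^2=\Theta(n^{-5})$, and $\Lambda=\Theta(n)$. The parameters in (13) were chosen so that
$$sr^2=O(1),\qquad\Lambda^2m/d=O(1),\qquad\Lambda L^2/D=O(1).\tag{17}$$
In particular, Lemma 4.3 applies with an absolute $A$.

Let $\nu^\circ$ be the restriction of $\nu$ to the set where $d\nu/d\gamma_{25}\le e^L$. The positive part of $\log(d\n/d\gamma_{25})$ has $\nu$-mean at most $\mathrm{KL}(\nu\|\gamma_{25})+1=o(L)$. So $\nu^\circ$ has mass $1-o(1)$. Define $P_J^\circ$ by (15), with $\nu^\circ$ in place of $\nu_M$.

**Proposition 6.1 (Test inequality).** For all sufficiently large $n$ and every Borel $f:\mathbb R^{N\times s}\to[e^{-K},1]$, with probability at least $1-e^{-K}$ over independent uniform $J$ and $M'$,
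$$\sqrt{P_{J,M'}(f)\,P_{J,-M'}(f)}\ge c\bigl(P_J^\circ(f)-\tfrac12\gamma_{28}(f)\bigr).$$

*Proof.* *Choosing the subspace.* For $z,u\in\mathbb R^{N\times s}$, put
$$g_z(Y)=\mathbb E_{x_\perp}f(z+\mathbf JY+x_\perp),\qquad\alpha(z)=\gamma_{25}(f(z+\cdot)),\qquad\mu_u=\frac{f(u+\cdot)\gamma_1}{\gamma_1(f(u+\cdot))}.$$
Also let $g(Y)=\mathbb E_{\gamma_{28}}[f(W)\mid\mathbf J^{\mathsf T}W=Y]$. Consider three conditions on $J$:

- (a) $\|g_z\|_{L^2(\gamma_{25})}\le e^L\alpha(z)$;
- (b) the conclusion of Lemma 4.3 holds for $\mu_u$;
- (c) $\|g\|_{L^2(\gamma_{28})}\le e^L\gamma_{28}(f)$.

For fixed $z$ and $u$, each fails with probability at most $e^{-m}$, by Lemmas 4.2 and 4.3. Discard a set of frames of probability at most $3e^{-m/2}$. For each remaining $J$, condition (c) holds, (a) fails on $\gamma_3$-measure at most $e^{-m/2}$, and (b) fails on $\gamma_{27}$-measure at most $e^{-m/2}$.

Fix such a frame, and write $\theta=P_J^\circ(f)$. There is nothing to prove unless
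$$\theta\ge\gamma_{28}(f)/2\ge e^{-K}/2.$$

*The weighted reference law.* Split $z=z_0+z_1+z_2$ into independent $\gamma_1$ summands, and write $x=\mathbf JY+x_\perp$. Take the product measure in which $Y$ has measure $\nu^\circ$, and weight it by $f(z+x)/\theta$. This gives a probability law $\mathbb Q$ for $(z_0,z_1,z_2,x)$.

Conditional on $\zeta=(z_0,z_1,x)$, the law of $z_2$ is $\mu_u$, with $u=z_0+z_1+x$. The density of $\mathbb Q$ relative to $\gamma_1^{\otimes3}\otimes\gamma_{25}$ is at most $e^Lf(z+x)/\theta\le2e^{K+L}$. Hence
$$\mathbb Q\{\text{(a) fails at }z\text{, or (b) fails at }u\}\le e^{-m/4}.\tag{18}$$

The density of $\mathbf J^{\mathsf T}z_0$ relative to $\gamma_1$ is at most $e^L/\theta$ times a Gaussian conditional expectation of $g(\mathbf J^{\mathsf T}(z+x))$. By (c), its $L^2$ norm is at most $2e^{2L}$. Therefore
$$\mathrm{KL}\bigl(\mathrm{Law}_{\mathbb Q}(\mathbf J^{\mathsf T}z_0)\,\|\,\gamma_1\bigr)\le5L.\tag{19}$$

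*A nearby typical reflection.* Put $F_M(z)=\nu_M(g_z)$ and $F^\circ(z)=\nu^\circ(g_z)$. Under $\mathbb Q$, the law of $z$ is $F^\circ\gamma_3/\theta$. It follows that
$$\mathbb Q\{F^\circ(z)<e^{-L}\alpha(z)\}\le2e^{-L}.\tag{20}$$
Fix $z$ satisfying (a) and $F^\circ(z)\ge e^{-L}\alpha(z)$. Define
$$\tilde g=\min\{g_z,e^{5L}\alpha(z)\}+e^{-2L}\alpha(z).$$
Truncation lowers the $\nu^\circ$-integral by at most
$$\frac{e^L\gamma_{25}(g_z^2)}{e^{5L}\alpha(z)}\le e^{-2L}\alpha(z).$$
Thus $\nu(\tilde g)\ge F^\circ(z)$.

We have $\sup\tilde g\le e^{8L}\inf\tilde g$, and this remains true after averaging over the summand $\sqrt{12D}\,Q$. Apply Lemma 2.2 to that average, with $T=11\Lambda$. By (17), there is an absolute $c_1>0$ such that $\nu_M(\tilde g)\ge2c_1F^\circ(z)$ except with probability $e^{-11\Lambda}$. In that case
$$F_M(z)\ge2c_1F^\circ(z)-e^{-2L}\alpha(z)\ge c_1F^\circ(z).$$

Call $z$ *regular for $M$* if both $F_{\pm M}(z)\ge c_1F^\circ(z)$. By (18) and (20), the $\mathbb Q$-probability of irregularity has mean at most $3e^{-11\Lambda}$ over $M$. So at least half of all reflections $M$ satisfy
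$$\mathbb Q\{z\text{ is not regular for }M\}\le e^{-10\Lambda}.\tag{21}$$
By (5), all but an $e^{-m}$ fraction of reflections $M'$ have such an $M$ for which
$$\Delta=12\,\mathbf J(M'-M)\mathbf J^{\mathsf T}\qquad\text{satisfies}\qquad|\Delta|\le r.$$
Fix these $M'$ and $M$. The discarded pairs $(J,M')$ have total probability less than $e^{-K}$.

*Exchanging covariance for a shift.* Put $\delta=\Delta z_0\in H_J$. Since covariances add,
$$P_{J,\pm M'}(f)=\int F_{\pm M}(z_0+z_1+z_2)\,p_I(z_0)\,p_{I\pm\Delta}(z_1)\,p_I(z_2)\,dz_0\,dz_1\,dz_2.$$
Replace $z_1$ by $z_1\pm\delta$ and $z_2$ by $z_2\mp\delta$. Their sum is unchanged, so
$$P_{J,\pm M'}(f)=\int F_{\pm M}(z)\,\ell^\pm(z_0,z_1)\,e^{\pm\langle\delta,z_2\rangle-|\delta|^2/2}\,d\gamma_1^{\otimes3}.$$
Let $E_\zeta$ be the set of $z_2$ for which $z$ is not regular for $M$. Restricting to its complement gives
$$P_{J,\pm M'}(f)\ge c_1\theta\;\mathbb E_{\mathbb Q}\bigl[\ell^\pm(z_0,z_1)\,h_\pm(\delta,E_\zeta)\bigr],\tag{22}$$
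where $h_\pm$ are taken with respect to $\mu_u$.

We claim that, with $\mathbb Q$-probability at least $1/2$, condition (b) holds at $u$ and
$$\mu_u(E_\zeta)\le e^{-8\Lambda},\qquad|\delta|^2\le\Lambda,\qquad|\Delta(z_1-z_0)|^2\le20sr^2.\tag{23}$$
The first inequality fails with probability at most $e^{-2\Lambda}$, by (21). Equations (2) and (19) give $\mathbb E_{\mathbb Q}|\delta|^2\le24Lr^2$, so the second fails with probability at most $1/10$.

For the third, note that $z_1-z_0$ is independent of $(z,x)$ under the Gaussian product law. The density of $\mathbb Q$ depends only on $(z,x)$. Thus $z_1-z_0$ still has law $\gamma_2$ under $\mathbb Q$, and the third inequality fails with probability at most $1/10$. Together with (18), this proves the claim.

On this event, (b) gives $h_+h_-\ge c$, while Lemma 2.3 and (17) give $\ell^+\ell^-\ge c$. Cauchy–Schwarz in (22) yields
$$\sqrt{P_{J,M'}(f)P_{J,-M'}(f)}\ge c_1\theta\;\mathbb E_{\mathbb Q}\sqrt{\ell^+\ell^-h_+h_-}\ge c\,\theta.\qquad∎$$

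*Proof of Theorem 1.2.* Let $F$ be the restriction of (14) to sufficiently fine finite nets. Apply Lemma 2.1 with
$$a=(J,M),\qquad P_a^\pm=P_{J,\pm M},\qquad\omega_a=P_J^\circ-\tfrac12\gamma_{28}.$$
The signed measure has mass $1/2-o(1)$ and total variation norm at most $3/2$. Proposition 6.1 verifies (3), and Lemma 5.3 verifies the promise. Hence $R(F)=\Omega(m)=\Omega(2^{8j})$.

Lemma 5.1 uses $15j+1$ qubits. For a general large $q$, take $j=\lfloor(q-1)/15\rfloor$. ∎

## 7 A simulation for any number of messages

We cut the quantum protocol after $t$ qubits and replace the joint state by an unbiased random sum of two product vectors. The rest of the protocol can be evaluated on product vectors using $4^{q-t}$ numbers. The task is to keep the variance bounded, although neither player knows the Schmidt decomposition.

We identify a vector in $\mathbb C^n\otimes\mathbb C^n$ with an $n\times n$ matrix, so that product vectors are matrices of rank one.

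**Lemma 7.1 (A balanced rank-one sample).** Let $\Phi\in\mathbb C^{n\times n}$ satisfy $|\Phi|\le1$, and put $H=\Phi\Phi^*+I/n$. For a standard complex Gaussian vector $g$, set
$$X=H^{1/4}gg^*H^{-1/4}\Phi.$$
Then $\mathbb EX=\Phi$, and the covariance operator of $X$ has Frobenius norm at most $\sqrt2$.

*Proof.* Work in singular bases of $\Phi$. Let $\lambda_i$ be its squared singular values, and put $h_i=\lambda_i+1/n$. Then
$$X_{ik}=(h_i/h_k)^{1/4}\sqrt{\lambda_k}\;g_i\bar g_k.$$
The variables $g_i\bar g_k$ are uncorrelated, with mean $\mathbf 1_{\{i=k\}}$ and variance one. The covariance operator is therefore diagonal, with entries $\sqrt{h_i/h_k}\,\lambda_k\le\sqrt{h_i\lambda_k}$. Their squares sum to at most $2$. ∎

*Proof of Theorem 1.3.* Purify the protocol and split its messages into single qubits. Put $t=\lceil3q/5\rceil$ and $n=2^t$. We may assume that $q$ is large.

*The cut.* Expand each transmitted qubit in the computational basis, as in [11]. The state after $t$ qubits, and the remaining unitary evolution, take the forms
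$$\Psi=\sum_{u\in\{0,1\}^t}a_u\otimes b_u,\qquad V=\sum_{v\in\{0,1\}^{q-t}}A_v\otimes B_v.$$
Alice knows $a_u,A_v$, Bob knows $b_u,B_v$, and all have norm at most one. The acceptance probability is $\langle\Psi,O\Psi\rangle$, where $O=V^*(\Pi_A\otimes\Pi_B)V$ for local projections $\Pi_A,\Pi_B$.

Each player chooses an orthonormal basis of an $n$-dimensional space containing their vectors. Then $\Psi$ is an $n\times n$ matrix with $|\Psi|=1$. It is the product of a matrix known to Alice and a matrix known to Bob. Alice can therefore multiply a vector by $\Psi$ or $\Psi^*$ with $O(n)$ numbers of communication.

For product vectors,
$$\langle\alpha\otimes\beta,O(\alpha'\otimes\beta')\rangle=\sum_{v,w}\langle A_v\alpha,\Pi_AA_w\alpha'\rangle\,\langle B_v\beta,\Pi_BB_w\beta'\rangle.\tag{24}$$
If Alice knows the coordinates of all four vectors, the players can evaluate (24) by exchanging $O(n+4^{q-t})$ numbers.

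*Removing large singular values.* Put $k=\lceil n^{1/3}\rceil$. Alice computes $Y=\Psi\Omega$ for a standard complex Gaussian $n\times4k$ matrix $\Omega$. Let $P$ be the orthogonal projection onto the column space of $Y$. With probability at least $0.99$,
$$\|(I-P)\Psi\|^2\le C/k.\tag{25}$$

We recall the argument from [9], in a form that tolerates rounding. Let $V_k$ contain the first $k$ right singular vectors of $\Psi$, and put $\Psi'=\Psi(I-V_kV_k^*)$. Then $\|\Psi'\|\le k^{-1/2}$. Standard Gaussian norm bounds give, with the stated probability,
$$\|(V_k^*\Omega)^\dagger\|\le C/\sqrt k,\qquad\|\Psi'\Omega\|\le C\bigl(|\Psi'|+\sqrt k\,\|\Psi'\|\bigr)\le C.$$
For $Z=(V_k^*\Omega)^\dagger V_k^*$, we have $\Psi-YZ=\Psi'-\Psi'\Omega Z$. Its norm is at most $C/\sqrt k$, which proves (25). Since $\|Z\|\le C$, the conclusion persists when $P$ is formed from a rounded $Y$.

*Sampling the state.* Write $\Psi=\Phi_1+\Phi_2$, with $\Phi_1=P\Psi$. Alice learns $\Phi_1$ using at most $4k$ further products. She can then draw its sample from Lemma 7.1 locally.

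For $\Phi_2$, she must apply the functions $(x+1/n)^{\pm1/4}$ of $\Phi_2\Phi_2^*$ to $g$. By (25), the spectrum lies in $[0,C/k]$. Both functions are analytic, and bounded by $Cn^{1/4}$, in the Bernstein ellipse of this interval with parameter $1+c\sqrt{k/n}$. Their Chebyshev series therefore reach error $n^{-10}$ at degree $O(q\sqrt{n/k})$ [20, Theorem 8.2].

The three-term recurrence evaluates each degree with two products. An error inserted in that recurrence is later multiplied by a Chebyshev polynomial of the second kind, whose norm is at most its degree plus one. All matrices involved have norm $2^{O(q)}$, as do the Gaussian vectors except with probability $o(1)$. Thus $O(q)$ bits per transmitted number make the total rounding error negligible.

*The estimate.* Let $X$ be the sum of independent samples for $\Phi_1$ and $\Phi_2$, and let $X'$ be an independent copy with the same $P$. The second-moment operator $\Sigma$ of $X$ satisfies $|\Sigma|\le1+2\sqrt2<4$. Since $0\preceq O\preceq I$,
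$$\mathbb E\langle X,OX'\rangle=\langle\Psi,O\Psi\rangle,\qquad\mathbb E|\langle X,OX'\rangle|^2=\operatorname{tr}(\Sigma O\Sigma O)\le16.$$
Four uses of (24) evaluate $\langle X,OX'\rangle$. A constant number of repetitions estimates the acceptance probability within $1/10$, with overall probability at least $0.9$. Comparing the real part of the estimate with $1/2$ decides $F$.

The total number of bits is
$$O\Bigl(q\bigl[n(k+q\sqrt{n/k})+4^{q-t}\bigr]\Bigr)=O\bigl(q^22^{4t/3}+q\,4^{q-t}\bigr)=O(q^22^{4q/5}).\qquad∎$$

## References

1. R. Anselm, M. Ding, D. Gilboa, and S. Grewal. Optimal and verifiable quantum advantages in communication complexity. arXiv:2610.05585, 2026.
2. N. Bansal and M. Sinha. $k$-Forrelation optimally separates quantum and classical query complexity. STOC, 2021.
3. C. H. Bennett, D. P. DiVincenzo, P. W. Shor, J. A. Smolin, B. M. Terhal, and W. K. Wootters. Remote state preparation. *Phys. Rev. Lett.* 87, 2001.
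4. A. Chakrabarti and O. Regev. An optimal lower bound on the communication complexity of gap-Hamming-distance. *SIAM J. Comput.* 41, 2012.
5. W.-K. Chen, N. Dafnis, and G. Paouris. Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Adv. Math.* 280, 2015.
6. R. Eldan. Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. *Geom. Funct. Anal.* 28, 2018.
7. D. Gosset and J. Smolin. A compressed classical description of quantum states. arXiv:1801.05721, 2018.
8. U. Grupel. Sampling on the sphere by mutually orthogonal subspaces. arXiv:1607.03714, 2016.
9. N. Halko, P.-G. Martinsson, and J. A. Tropp. Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Rev.* 53, 2011.
10. B. Klartag and O. Regev. Quantum one-way communication can be exponentially stronger than classical communication. STOC, 2011; arXiv:1009.3640.
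11. I. Kremer. *Quantum Communication*. Master's thesis, Hebrew University of Jerusalem, 1995.
12. I. Kremer, N. Nisan, and D. Ron. On randomized one-round communication complexity. *Comput. Complexity* 8, 1999.
13. N. Linial and A. Shraibman. Lower bounds in communication complexity based on factorization norms. *Random Structures Algorithms* 34, 2009.
14. E. S. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.
15. OpenAI. Subsphere methods for memory-sample lower bounds in noiseless Gaussian regression. Preprint, github.com/openai/math, 2026.
16. G. Paouris and P. Valettas. A Gaussian small deviation inequality for convex functions. *Ann. Probab.* 46, 2018.
17. R. Raz. Exponential separation of quantum and classical communication complexity. STOC, 1999.
18. A. A. Sherstov, A. A. Storozhenko, and P. Wu. An optimal separation of randomized and quantum query complexity. *SIAM J. Comput.* 52, 2023.
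19. Y. Shi and Y. Zhu. Tensor norms and the classical communication complexity of nonlocal quantum measurement. *SIAM J. Comput.* 38, 2008.
20. L. N. Trefethen. *Approximation Theory and Approximation Practice*. SIAM, 2013.
21. C. Wang. Tight bounds on the randomized communication complexity of vector-in-subspace. arXiv:2610.30052, 2026.
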